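# A DICHOTOMY FOR INTEGER INVERSE OPTIMIZATION OVER TWO-SIDED 0–1 SYSTEMS

Claude

*Autonomous unpublished manuscript*

An inverse optimization problem asks for the cheapest change of weights that makes a given solution optimal. For spanning trees this can be done in polynomial time, in integers, for arbitrary convex penalties. We determine how far that result extends among two-sided 0–1 systems. These are the problems whose feasible set is the intersection of two direct products of relations from a fixed class, and they include spanning trees, arborescences, closures and matchings. For four kinds of classes the integer inverse problem is polynomial for all convex penalties. Every other class can express perfect matching in nonbipartite graphs and inherits the following bounds, which we prove for matching with weighted absolute deviations. There is no constant-factor approximation unless P = NP. Under the exponential time hypothesis there is no $m^{\delta/\log\log m}$-approximation, for $m$ the number of weights and some $\delta>0$. The integer optimum can exceed the continuous optimum by a factor $\Omega(m^{0.29})$. For matching with unweighted absolute deviations we give a 2-approximation, which is best possible under the unique games conjecture.

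*Subject classifications:* Programming: integer, inverse optimization. Networks/graphs: matchings. Analysis of algorithms: computational complexity.

## 1. INTRODUCTION

Let $\mathcal F\subseteq\{0,1\}^E$ be the feasible set of a combinatorial problem, with $|E|=m$. In the inverse problem we are given a target $T\in\mathcal F$, weights $c\in\mathbb Z^E$, and convex penalties $f_e\geqslant0$ with $f_e(0)=0$. The integer inverse problem is

$$
\begin{aligned}
\text{(INV)}\qquad \text{Min }\ &\sum_{e\in E}f_e(x_e-c_e)\\
\text{subject to }\ &x\cdot T\leqslant x\cdot S\quad\forall\,S\in\mathcal F,\\
&x\in\mathbb Z^E .
\end{aligned}
$$

Dropping integrality gives the *continuous* problem. The case $f_e(t)=w_e|t|$ is that of *weighted absolute deviations*.

Hochbaum (2003) solved INV for spanning trees, for all convex penalties, by a parametric minimum cut. It is natural to ask which other problems allow such a result. In continuous variables there is a general answer: with absolute deviations, the inverse problem is polynomial whenever the forward problem is (Ahuja and Orlin 2001). We show that in integers this principle fails, even approximately, for minimum weight perfect matching. We also show that within a broad family of problems, matching is the only cause of failure.

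A *relation* of arity $r$ is a nonempty set $R\subseteq\{0,1\}^r$. Let $\Gamma$ be a finite or infinite class of relations.

**Definition 1.** A *(two-sided) $\Gamma$-system* consists of two partitions of $E$, called left and right, into ordered blocks. Each block either carries a relation from $\Gamma$ or is a *free* singleton, which imposes no constraint. The set $\mathcal F$ consists of the vectors whose restriction to each block lies in the relation of that block.

Spanning trees use one left block and free right blocks, and so do the closed sets of a digraph. Arborescences and bipartite matchings use a matroid on each side. Define

$$\mathrm{EQ}=\{00,11\},\qquad \mathrm{ONE}_r=\{z\in\{0,1\}^r:\ z_1+\dots+z_r=1\}.$$

Perfect matchings in a general graph form a system on the half-edges, with a relation $\mathrm{ONE}_r$ on the left for each vertex and $\mathrm{EQ}$ on the right for each edge.

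If $p,q\in R$ are adjacent vertices of the convex hull of $R$, we call $q-p$ a *move* of $R$ at $p$. Unit vectors are denoted by $\chi_i$.

**Definition 2.** The class $\Gamma$ is

- *matroidal* if every move of every relation has the form $\pm\chi_i$ or $\chi_i-\chi_j$;
- a *lattice class* if every relation is closed under coordinatewise minimum and maximum;
- *switching* if every relation is the solution set of constraints $z_i=0$, $z_i=1$, $z_i=z_j$, $z_i\ne z_j$;
- *pairwise* if every relation is a direct product of relations of arity at most 2.

### 1.1. Prior Research

Polynomial algorithms are known for the inverse matroid intersection problem (Cai and Li 1997) and for several variants of the inverse matroid problem (Bérczi et al. 2025). The most general result on integer weights that we know is by Frank and Murota (2022). They give a min–max formula for convex deviations when the underlying polyhedron is box-totally dual integral. Matching polytopes do not have this property in general.

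For nonbipartite matching, Liu and Zhang (2003) solved the continuous problem under the $L_1$ and $L_\infty$ norms. Demange and Monnot (2010) discuss inverse problems, matching among them, in which the weights are confined to 0 and 1. Bock et al. (2015) delete edges so that a given maximum matching becomes optimal among *fractional* matchings. For that different problem they obtain a factor 2 and a reduction from vertex cover. The hardness result of Bulut and Ralphs (2021) concerns integer programs whose forward problem is already hard. To our knowledge, no superconstant hardness was known for the integer inverse matching problem, and no classification of integer inverse problems was available.

We borrow three ideas. Amplifying a gap by composing an instance with itself is classical; see, e.g., Karger et al. (1997). Dividing relations according to whether they allow a variable to be copied is due to Feder (2001). When copying is possible, the special role of lattice and switching relations is known from Boolean valued constraint satisfaction (Cohen et al. 2006).

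### 1.2. Main Contributions

The exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001) implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 1.1.** *Consider INV for perfect matchings in graphs with $m$ edges, with $c\in\{0,1\}^E$ and weighted absolute deviations, $w_e\in\{1,\dots,m\}$. No polynomial algorithm approximates the optimum within*

1. *any constant factor, unless $\mathrm P=\mathrm{NP}$;*
2. *a factor $2^{(\log m)^{1-\epsilon}}$, for any fixed $\epsilon\in(0,1)$, unless NP has quasi-polynomial algorithms;*
3. *a factor $m^{\delta/\log\log m}$, for a certain constant $\delta>0$, unless ETH fails.*

*Unconditionally, there are arbitrarily large instances whose integer optimum is $\Omega(m^\gamma)$ times the continuous optimum, where $\gamma=\log_4(3/2)>0.29$.*

**Theorem 1.2.** *Let $\Gamma$ be any class of relations.*

*(a) If $\Gamma$ is of one of the four kinds in Definition 2, then INV on $\Gamma$-systems is solvable exactly, for all convex penalties, with a number of operations polynomial in $m$ and $\log(2+\|c\|_1)$. For infinite $\Gamma$ the relations are assumed to be presented as in §2.*

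*(b) Otherwise, all conclusions of Theorem 1.1 hold for $\Gamma$-systems on $m$ elements, with weighted absolute deviations and polynomially bounded $c$ and $w$.*

**Theorem 1.3.** *For perfect matchings with unweighted absolute deviations, INV has a polynomial 2-approximation algorithm. The problem is NP-hard. Under the unique games conjecture it is NP-hard to approximate within $2-\epsilon$, for every $\epsilon>0$.*

Part (a) of Theorem 1.2 is assembled from known tools. The main contributions are Theorem 1.1 and the fact that the list in Definition 2 is complete.

**Table 1.** Complexity of the integer inverse problem. The lower bounds assume the hypotheses stated above.

| Feasible set | Penalty | Result |
|---|---|---|
| Spanning trees | Convex | Polynomial (Hochbaum 2003) |
| Matroidal, lattice, switching or pairwise systems | Convex | Polynomial (§5) |
| Perfect matchings | Absolute deviation | Best ratio is 2 (§4) |
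| Perfect matchings | Weighted absolute deviation | No ratio $m^{\delta/\log\log m}$ (§3) |
| Systems over any other class | Weighted absolute deviation | No ratio $m^{\delta/\log\log m}$ (§6) |

After the preliminaries we treat matchings, first with weighted and then with unweighted deviations. We next solve the four tractable kinds of systems and show that all other classes express matching. We close with remarks on the continuous problem.

## 2. PRELIMINARIES

We identify 0–1 vectors with sets and write $y(D)=\sum_{e\in D}y_e$. Let $C=2+\|c\|_1$ and put $y_e=(1-2T_e)(x_e-c_e)$. The constraints of INV become

$$y(S\triangle T)\geqslant c\cdot T-c\cdot S\qquad\forall\,S\in\mathcal F.\tag{1}$$

**Lemma 2.1.** *Both the integer and the continuous problem have an optimal solution with $0\leqslant y_e\leqslant C$ for all $e$.*

*Proof.* Raising negative entries of $y$ to 0 preserves (1). The right-hand sides are at most $C$, so entries above $C$ may then be lowered to $C$. Neither step increases a convex penalty that is minimized at 0. □

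For infinite $\Gamma$ we assume that matroidal relations are given by membership oracles. Relations of the other three kinds are given by their defining constraints on one or two coordinates. For lattice relations these are $z_i=0$, $z_i=1$ and $z_i\leqslant z_j$. An oracle call, an evaluation of $f_e$ and an arithmetic operation each count as one operation.

Let $\tau(H)$ be the minimum size of a vertex cover of a graph $H$. We use the following published results.

**(F1)** There are a constant $\rho>1$ and a polynomial reduction that maps a 3-CNF formula to a graph $H$ with at least one edge and an integer $\theta\geqslant1$. If the formula is satisfiable then $\tau(H)\leqslant\theta$, and otherwise $\tau(H)\geqslant\rho\theta$ (Arora et al. 1998). Under the unique games conjecture it is NP-hard to approximate $\tau(H)$ within $2-\epsilon$ (Khot and Regev 2008).

**(F2)** Consider a totally unimodular system with integer right-hand side and variables bounded by $U$. A separable convex function can be minimized over its integer solutions with a number of operations polynomial in the dimensions and $\log U$ (Hochbaum and Shanthikumar 1990).

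**(F3)** An integral polytope whose edges are parallel to vectors $\chi_i$ or $\chi_i-\chi_j$ is an integral generalized polymatroid. The intersection of two such polytopes is integral (Frank and Tardos 1988, Fujishige 2005).

**(F4)** Let a graph with a perfect matching have integer weights $c$, and let $\partial B$ be the set of edges leaving a vertex set $B$. One can find in polynomial time half-integers $\pi_v$ for the vertices, and half-integers $\mu_B\geqslant0$ for polynomially many odd sets $B$, such that

$$r_e:=c_e-\pi_u-\pi_v-\sum_{B:\,e\in\partial B}\mu_B\geqslant0\qquad\text{for every edge }e=uv,$$

and $\sum_v\pi_v+\sum_B\mu_B$ is the minimum weight of a perfect matching (Edmonds 1965; Schrijver 2003, Chapters 25 and 26).

## 3. MATCHINGS WITH WEIGHTED DEVIATIONS

We build a graph with two terminals that behaves like a single matched edge, and in which the cost of preventing an exchange through the terminals is a vertex cover number. Because it behaves like an edge, the graph can be substituted into itself, and the costs multiply.

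### 3.1. The Construction

Fix a graph $H$ with $N$ vertices and at least one edge. We define graphs $G_k$, each with terminals $s,t$ and a perfect matching $T_k$.

The graph $G_0$ is the path $s,a,b,t$, with $T_0=\{sa,bt\}$. Its edge $ab$ is called *cheap*.

The graph $G_{k+1}$ contains a copy $G^u$ of $G_k$, with terminals $s_u,t_u$, for each vertex $u$ of $H$. It has four new vertices $s,a,b,t$ and the following new edges:

- $sa$ and $bt$;
- $as_u$ and $bs_u$ for each vertex $u$ of $H$;
- $t_ut_v$ for each edge $uv$ of $H$.

The matching $T_{k+1}$ consists of $sa$, $bt$ and the copies of $T_k$. The cheap edges of $G_{k+1}$ are those of the copies. Thus $G_k$ has $N^k$ cheap edges, none of them in $T_k$, and $O(N^{k+1})$ edges in all.

A *passage* of $G_k$ is a perfect matching of $G_k-\{s,t\}$. The only passage of $G_0$ is $\{ab\}$.

**Lemma 3.1.** *$T_k$ is the only perfect matching of $G_k$. The passages of $G_{k+1}$ are exactly the sets obtained as follows. Choose an ordered pair $(u,v)$ of adjacent vertices of $H$, and take the edges $as_u$, $bs_v$, $t_ut_v$, a passage of $G^u$, a passage of $G^v$, and $T_k$ in every other copy.*

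*Proof.* The first claim is clear for $k=0$. Assume it for $k$. Each copy $G^u$ has an even number of vertices, and only its terminals have neighbors outside it. So in a perfect matching or passage of $G_{k+1}$, either both terminals of $G^u$ are matched outside $G^u$, or neither is. In the first case call the copy active; it then contains a passage. An inactive copy contains $T_k$. The only outside neighbors of $s_u$ are $a$ and $b$.

A perfect matching of $G_{k+1}$ contains $sa$ and $bt$, because $s$ and $t$ have degree 1. No copy is then active, so the matching is $T_{k+1}$.

In a passage, $a$ and $b$ are matched to distinct vertices $s_u$ and $s_v$. Exactly $G^u$ and $G^v$ are active. Hence $t_u$ is matched to $t_v$, and $uv$ is an edge of $H$. Conversely, every set described in the statement is a passage. □

A set of cheap edges *blocks* $G_k$ if it meets every passage.

**Lemma 3.2.** *Every passage of $G_k$ has exactly $2^k$ cheap edges. A smallest blocking set has $\tau(H)^k$ edges.*

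*Proof.* Both claims hold for $k=0$, and the first follows by induction from Lemma 3.1. In that lemma the passages of $G^u$ and $G^v$ are chosen independently. So a set blocks $G_{k+1}$ if and only if it blocks $G^u$ or $G^v$ for every edge $uv$ of $H$. In other words, the blocked copies must form a vertex cover. The copies are disjoint, so the minimum size is $\tau(H)\cdot\tau(H)^k$. □

The instance $I(H,k)$ is the graph $G_k$ with the additional edge $st$, and its target is $T_k$. The outermost edge $sa$ has weight $c_{sa}=1$, and all other weights are 0. We set $w_e=1$ on cheap edges and $w_e=N^k$ on the others.

**Lemma 3.3.** *The integer optimum of $I(H,k)$ is $\tau(H)^k$. The continuous optimum is at most $(N/2)^k$.*

*Proof.* The perfect matchings are $T_k$, of weight 1, and the passages together with $st$, each of weight 0.

Raising a smallest blocking set by 1 makes $T_k$ optimal at cost $\tau(H)^k$. Consider any integer feasible solution. If it changes an edge that is not cheap, it costs at least $N^k\geqslant\tau(H)^k$. Otherwise $T_k$ still has weight 1, so every passage contains a changed edge. Each change costs at least 1, and Lemma 3.2 gives the lower bound.

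Raising every cheap edge by $2^{-k}$ gives each passage weight 1, at cost $(N/2)^k$. □

### 3.2. Proof of Theorem 1.1

For $H=K_4$ we have $m=\Theta(4^k)$. The integer optimum is $3^k$ and the continuous optimum is at most $2^k$. Their ratio is $\Omega(m^\gamma)$.

Now take a 3-CNF formula on $\nu$ variables and apply (F1), so that $N=\nu^{O(1)}$. The optimum of $I(H,k)$ is at most $\theta^k$ if the formula is satisfiable, and at least $\rho^k\theta^k$ if it is not. Also

$$k\leqslant\log_2 m=O(k\log\nu).$$

A polynomial algorithm with ratio less than $\rho^k$ on this instance therefore decides the formula in time $2^{O(k\log\nu)}$.

For statement 1, take $k$ to be a sufficiently large constant.

For statement 2, take $k=\lceil\log\nu\rceil^{\lceil1/\epsilon\rceil}$. The time is quasi-polynomial. Since $\log m=O(k^{1+\epsilon})$, we have $(\log m)^{1-\epsilon}=o(k)$. The stated ratio is thus below $\rho^k$ for large $\nu$.

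For statement 3, take $k=\lceil\nu/\log^2\nu\rceil$. The time is $2^{o(\nu)}$. Here $\log\log m=\Omega(\log\nu)$, so $\log m/\log\log m=O(k)$. For a small enough constant $\delta$ the stated ratio is below $\rho^k$. □

Statements 1–3 also hold for weighted quadratic deviations. The optimal solution in Lemma 3.3 changes weights by 0 or 1 only, and $t^2\geqslant|t|$ for integers $t$.

## 4. MATCHINGS WITH UNWEIGHTED DEVIATIONS

In §3 it is expensive to change a matched edge. When all edges cost the same, lowering only matched edges is within a factor 2 of optimal.

Let $\Delta$ be the difference between $c(T)$ and the minimum weight of a perfect matching. Applying (1) to a minimum matching shows that every feasible solution, integer or not, costs at least $\Delta$.

**Procedure Lower Matched Edges**

*Step 1.* Compute $\pi,\mu,r$ as in (F4).

*Step 2.* For each odd set $B$ with $\mu_B>0$, choose an edge $e_B\in T\cap\partial B$.

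*Step 3.* Lower the weight of each $e\in T$ by the integer
$$y_e=\lceil r_e\rceil+\sum_{B:\ e\in\partial B,\ e\ne e_B}2\mu_B .$$

**Lemma 4.1.** *The procedure makes $T$ optimal at cost at most $2\Delta$.*

*Proof.* Every perfect matching $S$ satisfies

$$c(S)=\sum_v\pi_v+\sum_B\mu_B|S\cap\partial B|+r(S).\tag{2}$$

Hence $\Delta=r(T)+\sum_B\mu_B(|T\cap\partial B|-1)$. Since $r_e$ is a nonnegative half-integer, $\lceil r_e\rceil\leqslant2r_e$. It follows that $y(T)\leqslant2\Delta$.

Fix $S$ and let $h_B=|(T\setminus S)\cap\partial B|$. The numbers $|T\cap\partial B|$ and $|S\cap\partial B|$ are both odd. The first minus the second is even and at most $h_B$, hence at most $2\lfloor h_B/2\rfloor$. At least $\lfloor h_B/2\rfloor$ edges of $(T\setminus S)\cap\partial B$ differ from $e_B$. By (2),

$$c(T)-c(S)\leqslant r(T\setminus S)+\sum_B2\mu_B\lfloor h_B/2\rfloor\leqslant y(T\setminus S),$$

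which is (1). □

**Lemma 4.2.** *For every graph $H$ one can construct in linear time an unweighted instance with integer optimum $\tau(H)$.*

*Proof.* Take two copies of $H$, on vertices $p_u$ and $q_u$, and join them by the edges $p_uq_u$. These joining edges form $T$. The edges $q_uq_v$ have weight 0 and all other edges have weight 1.

A perfect matching $S$ with $h$ edges $q_uq_v$ omits the $2h$ edges of $T$ at their endpoints and has $h$ edges $p_up_v$. Thus $c(T)-c(S)=h$. Lower $p_uq_u$ by 1 for each $u$ in a vertex cover. At least $h$ of the omitted edges are lowered, so (1) holds.

Conversely, for each edge $uv$ of $H$, exchanging along the cycle $p_u,q_u,q_v,p_v$ improves $T$. A feasible solution must change an edge of this cycle. For each changed edge, select one endpoint and take the corresponding vertex of $H$. The vertices taken form a cover whose size is at most the cost. □

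Theorem 1.3 follows from these two lemmas and (F1).

## 5. THE TRACTABLE CLASSES

We prove Theorem 1.2(a) by reducing each case to (F2). By Lemma 2.1 we may impose $|x_e|\leqslant2C$. The auxiliary variables below can then be bounded by $2mC$. Indeed, for fixed integer $x$ they solve a totally unimodular system, and a basic solution is an integer vector obeying that bound.

### 5.1. Matroidal Classes

Let $\mathcal F_1,\mathcal F_2$ be the products defined by the left and right blocks, and let $P_1,P_2$ be their convex hulls. Their moves are moves of the factors. By (F3), $P_1\cap P_2$ is the convex hull of $\mathcal F$. Its normal cone at $T$ is the sum of the normal cones of $P_1$ and $P_2$ at $T$.

Let $D_i$ consist of the vectors $d$ of the form $\pm\chi_e$ or $\chi_e-\chi_{e'}$ with $T+d\in\mathcal F_i$. It is found with $O(m^2)$ membership tests and contains all moves of $\mathcal F_i$ at $T$. So $T$ is optimal for $x$ if and only if there are vectors $p,q$ with

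$$x=p-q,\qquad p\cdot d\geqslant0\ \ (d\in D_1),\qquad q\cdot d\leqslant0\ \ (d\in D_2).$$

On the variables $p,q$, each row has at most one entry $+1$ and at most one entry $-1$. The columns of $x$ are unit vectors. The system is therefore totally unimodular.

### 5.2. Lattice and Switching Classes

For a lattice class, write the defining constraints of all blocks, together with $0\leqslant z\leqslant1$, as $Az\geqslant b$. The matrix $A$ is totally unimodular, so this system describes the convex hull of $\mathcal F$. Let $A_T$ consist of the rows tight at $T$. Then $T$ is optimal if and only if $x=A_T^{\top}\lambda$ for some $\lambda\geqslant0$. This is a totally unimodular system in $(x,\lambda)$.

For a switching class, complement the coordinates with $T_e=1$ and negate their weights. The zero vector is now feasible, so every constraint reads $z_i=0$ or $z_i=z_j$. This is a lattice system.

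### 5.3. Pairwise Classes

Split each block into factors of arity at most 2, and join two elements when they share a factor. The resulting graph consists of paths and cycles, which can be treated separately.

Let $S\in\mathcal F$ and let $D$ be a connected component of $S\triangle T$ in this graph. On each factor, $T\triangle D$ agrees with $S$ or with $T$, so $T\triangle D\in\mathcal F$. Constraint (1) for $S$ is the sum of the constraints for these sets $T\triangle D$. We thus need only constraints $y(D)\geqslant b_D$ with $D$ connected.

For a path or cycle $e_1,\dots,e_h$ there are $O(h^2)$ such constraints. Introduce the prefix sums $v_j=y_{e_1}+\dots+y_{e_j}$, with $v_0=0$ and $v_h=\sigma$. Each $y(D)$ has the form $v_j-v_i$ or $\sigma-(v_j-v_i)$. For fixed integer $\sigma$ the system, including $0\leqslant y\leqslant C$, is totally unimodular.

We search over $\sigma$ in the manner of Bartholdi et al. (1980). Interpolate the penalties linearly between integers, and let $\Phi(\sigma)$ be the continuous optimum for a given $\sigma$. The function $\Phi$ is convex, and it is finite on an interval with right endpoint $hC$. For integer $\sigma$ it is attained at an integer point, because confining each $y_e$ between consecutive integers leaves a totally unimodular linear program. One binary search finds the least feasible integer $\sigma$, and a second finds the best one.

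## 6. ALL OTHER CLASSES EXPRESS MATCHING

### 6.1. Gadgets

**Definition 3.** A *gadget* for a relation $R$ is a $\Gamma$-system with an integer weight vector $g$ and a list of *external* elements, each of them free on the right. It must have the property that $R$ is the projection onto the external elements of the set of feasible vectors minimizing $g$. A relation with a gadget is *expressible*.

The members of $\Gamma$ are expressible. A *face* of a relation is the set of its tuples that minimize some integer linear function. Fixing a coordinate to a value that it attains is a special case. To *join* two coordinates means to keep the tuples in which they agree, provided there are any, and then delete both coordinates.

**Lemma 6.1.** *Products, projections and faces of expressible relations are expressible. If $\mathrm{EQ}$ is expressible, so is the result of joining two coordinates.*

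*Proof.* For products, take disjoint gadgets. For projections, shorten the list of external elements. For the face minimizing $\ell$, replace $g$ by $(1+\|\ell\|_1)g+\ell$.

For joining, take a gadget for $\mathrm{EQ}$ with left and right exchanged, and identify its external elements with the two elements to be joined. Each of them keeps its left block from the first gadget and its right block from the second. Add the two weight vectors. Some feasible vector minimizes both summands, so the minimizers of the sum are exactly those that minimize both. □

Let $\mathrm{NEQ}=\{01,10\}$. If $\mathrm{EQ}$ and $\mathrm{NEQ}$ are expressible, we can complement any coordinate by joining it to a copy of $\mathrm{NEQ}$.

We now show that a class outside Definition 2 expresses $\mathrm{EQ}$ and $\mathrm{ONE}_3$. There are two cases, according to the size of the supports of its moves.

### 6.2. Classes with a Long Move

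**Lemma 6.2.** *Suppose that $\Gamma$ has a move whose support has at least three coordinates, and that $\Gamma$ is neither a lattice class nor switching. Then $\mathrm{EQ}$ and $\mathrm{ONE}_3$ are expressible.*

*Proof.* The two ends of the move form a face. Projecting it onto three coordinates of the support gives two complementary triples. Two of the three coordinates agree, and projecting onto them gives $\mathrm{EQ}$. If the third coordinate disagrees with them, another projection gives $\mathrm{NEQ}$ and we complement that coordinate. In either case $\{000,111\}$ is expressible. By joining copies of this relation we can use a variable any number of times. So every satisfiable conjunction of expressible relations is expressible.

Since $\Gamma$ is not a lattice class, some $R\in\Gamma$ has tuples $p,q$ whose minimum or maximum is not in $R$. Fix the coordinates on which $p$ and $q$ agree. Identify all coordinates with $p_i>q_i$, and likewise all coordinates with $p_i<q_i$. Both groups are nonempty. The resulting binary relation contains $01$ and $10$ and omits $00$ or $11$. Minimizing or maximizing $z_1+z_2$ gives $\mathrm{NEQ}$, so we can complement coordinates.

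Now let $R$ be an expressible relation that is not switching and has least arity $r$. Then $r\geqslant2$. No coordinate of $R$ is constant, or always equal to another, or always opposite to another. Otherwise deleting it would leave a smaller relation that is not switching. Since $R$ is not the full cube, we may assume after complementing that $0\notin R$.

If $r=2$, then $R=\{01,10,11\}$, whose complemented version is the constraint $z_1+z_2\leqslant1$. Impose this on all pairs among three variables and maximize their sum. The result is $\mathrm{ONE}_3$.

If $r\geqslant3$, deleting any coordinate leaves a switching relation with no constant, equal or opposite coordinates, which must be the full cube. Since $0\notin R$, every unit vector lies in $R$. Minimizing the sum of the coordinates gives $\mathrm{ONE}_r$. Fixing $r-3$ coordinates to 0 and deleting them gives $\mathrm{ONE}_3$. □

### 6.3. Classes with Only Short Moves

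In this case variables cannot be copied in the above way. We find $\mathrm{ONE}_3$ inside a single relation instead.

**Lemma 6.3.** *Suppose that every move of $R$ has support of size at most 2, and that $R$ is not a product of relations of arity at most 2. Then $R$ has moves with supports $\{i,j\}$ and $\{j,k\}$, for distinct $i,j,k$.*

*Proof.* Otherwise the coordinates can be partitioned into groups of size at most 2 so that every move is supported in one group. We show that $R$ is then the product of its projections onto the groups.

Let $u$ belong to that product, and let $z\in R$ be nearest to $u$ in Hamming distance. Suppose that $z$ differs from $u$ on a group $B$. Choose $p\in R$ that agrees with $u$ on $B$. The vector $p-z$ is a nonnegative combination of moves at $z$. The distance to $u$ on $B$ is an affine function, and it is smaller at $p$ than at $z$. Hence some move at $z$ decreases it. That move is supported in $B$, so it also decreases the total distance, a contradiction. Thus $u=z\in R$. □

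The two moves may occur far apart in $R$. The next lemma finds two such moves at the same tuple.

**Lemma 6.4.** *Under the assumptions of Lemma 6.3, some face of $R$ projects onto $\mathrm{ONE}_3$, up to complementing coordinates.*

*Proof.* Let $r$ be the arity and let $i,j,k$ be as in Lemma 6.3. For a vector $\omega\in\mathbb R^{r-1}$ of weights on the coordinates other than $j$, define the continuous function

$$\psi(\omega)=\min\{\omega\cdot z:\ z\in R,\ z_j=1\}-\min\{\omega\cdot z:\ z\in R,\ z_j=0\}.$$

The hyperplanes $\omega\cdot d=0$, for nonzero $d\in\{0,\pm1\}^{r-1}$, divide the space into open cells. On each cell, each of the two minima is attained at a unique fixed tuple. If coordinate $j$ is given the weight $-\psi(\omega)$, these two tuples are the only minimizers in $R$. They therefore differ by a move whose support contains $j$. If the support is $\{j\}$, then $\psi=0$ on the cell. If it is $\{j,l\}$, then $\psi=\pm\omega_l$, and we say that the cell has *label* $l$.

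Some cell has label $i$. To see this, take weights for which the ends of a move with support $\{i,j\}$ are the only minimizers. These ends are the unique minimizers in the definition of $\psi$, and they remain so under small changes of $\omega$. Similarly, some cell has label $k$.

Let $\Omega_i$ be an open half-space bounded by $\omega_i=0$ that contains a cell with label $i$, and define $\Omega_k$ in the same way. The intersection of these half-spaces contains a cell, and that cell cannot have both labels. By symmetry we may assume that $\Omega_i$ contains a cell without label $i$.

Since $\Omega_i$ is convex, it contains two cells that share a wall of dimension $r-2$ inside $\Omega_i$, such that only the first has label $i$. On this wall $\psi=\pm\omega_i\ne0$. By continuity the second cell has a label $l\ne i$.

Take $\omega$ in the relative interior of the wall, and give coordinate $j$ the weight $-\psi(\omega)$. The face $Q$ of minimizers is the same for all such $\omega$. These weight vectors span at least $r-2$ dimensions, and each is constant on $Q$. So $Q$ has dimension at most 2. By continuity, $Q$ contains the ends of a move with support $\{i,j\}$ and of a move with support $\{j,l\}$. Its dimension is therefore exactly 2.

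Projection onto two suitable coordinates is injective on the affine hull of $Q$, so $|Q|\leqslant4$. Suppose that $|Q|=4$. Then each coordinate is a 0–1 valued affine function on $\{0,1\}^2$, that is, a constant, a variable or a complemented variable. The supports of any two moves in $Q$ would then be equal or disjoint, which is not the case.

Hence $Q$ consists of a tuple $p$ and the two tuples obtained from it by flipping $\{i,j\}$ and $\{j,l\}$. Complement coordinates so that $(p_i,p_j,p_l)=(0,1,0)$. The projection of $Q$ onto $i,j,l$ is then $\mathrm{ONE}_3$. □

**Lemma 6.5.** *Suppose that all moves of $\Gamma$ have support of size at most 2, and that $\Gamma$ is neither matroidal nor pairwise. Then $\mathrm{EQ}$ and $\mathrm{ONE}_3$ are expressible.*

*Proof.* Some move equals $\pm(\chi_i+\chi_j)$. Its ends form a face that projects onto $\mathrm{EQ}$.

By Lemma 6.4, a relation $\ell_1+\ell_2+\ell_3=1$ is expressible, where each $\ell_h$ is $z_h$ or $1-z_h$. Two of the three terms are of the same kind. Fixing the third term to 0 gives $\mathrm{NEQ}$. We can now complement coordinates and obtain $\mathrm{ONE}_3$. □

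### 6.4. Proof of Theorem 1.2(b)

By Lemmas 6.2 and 6.5, there are fixed gadgets for $\mathrm{EQ}$ and $\mathrm{ONE}_3$. Fixing coordinates gives gadgets for $\mathrm{ONE}_2=\mathrm{NEQ}$ and $\mathrm{ONE}_1$. Joining $\mathrm{ONE}_r$ to $\mathrm{ONE}_3$ through a copy of $\mathrm{NEQ}$ gives $\mathrm{ONE}_{r+1}$:

$$z_1+\dots+z_{r-1}+u=1,\qquad u\ne v,\qquad v+z_r+z_{r+1}=1.$$

So $\mathrm{ONE}_r$ has a gadget of size $O(r)$.

Consider the graph of $I(H,k)$. Take a gadget for $\mathrm{ONE}_r$ for each vertex of degree $r$, and join the two coordinates belonging to each edge. Call one of the two joined elements the *representative* of the edge. We obtain a $\Gamma$-system whose size is linear in that of the graph, and a weight vector $g$ with entries bounded by a constant. The minimizers of $g$, restricted to the representatives, are exactly the perfect matchings. Let $g^*$ be the minimum value.

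The target $T$ is a minimizer of $g$ that restricts to $T_k$. It can be written down one gadget at a time. The initial weights are $g$, plus 1 on the representative of the outermost edge $sa$. The penalty coefficient is 1 on representatives of cheap edges and $N^k$ on every other element.

The target has weight $g^*+1$. Every feasible vector that does not minimize $g$ has weight at least $g^*+1$. The vectors better than $T$ are therefore exactly the minimizers of $g$ that correspond to passages, and these have weight $g^*$.

The two solutions in the proof of Lemma 3.3 only raise elements outside $T$, so they remain feasible. An integer solution of cost less than $N^k$ changes only representatives of cheap edges, and must change one in every passage. Hence the integer optimum is again $\tau(H)^k$, and the continuous optimum is at most $(N/2)^k$. The argument of §3.2 now applies without change. □

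## 7. THE CONTINUOUS PROBLEM AND OPEN QUESTIONS

Matching problems often become easy when half-integers are allowed, but that does not happen here. Suppose that the new weights may be any multiples of $1/D$, for a positive integer $D$. Every nonzero change then has size at least $1/D$. The proof of Lemma 3.3 places the optimum of $I(H,k)$ between $\tau(H)^k/D$ and $\tau(H)^k$. So Theorem 1.1 holds on every fixed grid of this form.

In the other direction, for weighted absolute deviations the integer optimum is at most $m$ times the continuous one. Take a continuous solution $y\geqslant0$ of (1). Round $y_e$ up if its fractional part is at least $1/m$, and down otherwise. Each left-hand side loses less than 1 and becomes an integer, so (1) still holds, and the cost grows by a factor of at most $m$. This gives an $m$-approximation whenever the continuous problem is polynomial.

For matching, the worst ratio between the two optima thus lies between $\Omega(m^\gamma)$ and $m$. We have not determined its exponent, and we do not know whether a ratio $m^{o(1)}$ can be achieved in polynomial time. Our dichotomy also relies on penalties that differ between elements. Theorem 1.3 shows that the picture is different for identical penalties, and we leave that classification open.
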